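\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wh}{\widehat}

\title{A short proof of selection consistency\\ for sliced inverse models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SIRI procedure of Jiang and Liu selects variables in a general index model by comparing regressions fitted within slices of the response with a regression fitted to the whole sample. Its consistency theorem requires control of a likelihood-ratio statistic over all subsets of the predictors. We give a short, self-contained proof of this theorem and of its homoscedastic companion. Each residual variance in the statistic is a minimum of mean squares of affine functions, and a bound on relative error is preserved by averaging and by minimization. One event therefore controls all the regressions, and no regression coefficient or inverse covariance matrix has to be estimated. The proof recovers the original probability bounds, needs no bounds on eigenvalues, and allows $p=o(n^{1-2\kappa})$ predictors for signals of size $n^{-\kappa}$. A separate refinement extends the main theorem to $p=o(n^{1-\kappa})$, where the exponent is optimal.
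\end{abstract}

\section{Introduction}

Finding the few predictors that influence a response, among many that do not, is a basic task in the analysis of high dimensional data. For linear models there is a well-developed theory of penalized regression [Tibshirani (1996)] and of marginal screening [Fan and Lv (2008)]. When the form of the regression function is unknown, one alternative is to model the predictors given the response. The resulting selection procedures are easy to describe, and the purpose of this article is to show that their consistency is also easy to prove.

\subsection{Stepwise selection in index models}

In the index model of Li (1991), a response $Y$ depends on $\bX=(X_1,\ldots,X_p)^T$ only through a few linear combinations. Sliced inverse regression (SIR) estimates these combinations by cutting the range of $Y$ into slices and comparing the means of $\bX$ across them. Zhong et al.\ (2012) built a stepwise selection method, correlation pursuit, on this idea. The SIRI procedure of Jiang and Liu (2014) uses conditional variances as well as means, so that it can also find predictors that act through interactions.

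Given a current selection $\cC$, SIRI scores a candidate $X_j$ by regressing it on $\bX_\cC$, once in the whole sample and once in each slice, and comparing the logarithms of the residual variances. The main result of Jiang and Liu (2014), their Theorem~2, says that with high probability these scores reveal, for every $\cC$ at once, whether a relevant predictor is still missing. Their Theorem~1 is the analogue for a score based on means alone. They deduce the two theorems from two uniform deviation lemmas, one for residual variances and one for eigenvalues, and refer to a supplement for detailed proofs. The constants in both lemmas depend on upper and lower bounds for the spectra of the covariance matrices.

\subsection{Introducing the relative error argument}

Take two slices of equal size. Let $X_1\sim N(0,h)$ in slice $h=1,2$, and let
\begin{equation}\label{example}
X_3=X_2+\eta Z,
\end{equation}
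where $X_2$ and $Z$ are standard normal and independent of each other, of $X_1$ and of the slice. The residual variance of $X_3$ given $X_2$ is $\eta^2$. To control its logarithm through absolute errors in the covariance matrix, one would need those errors to be small compared with $\eta^2$. Yet the ratio of the estimated to the true residual variance has a distribution that does not involve $\eta$.

This suggests working with relative errors from the start. Suppose that, in each slice, the sample mean square of every affine function of $\bX$ is within a factor $1\pm\delta$ of its expectation. Then:
\begin{itemize}
\item the same holds in the whole sample, which is an average of the slices;
\item the same holds for every residual variance, which is a minimum of mean squares of affine functions;
\item every score is therefore within $\log\{(1+\delta)/(1-\delta)\}$ of its population value.
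\end{itemize}
The supposition involves neither $j$ nor $\cC$, so uniformity over subsets needs no further argument. It concerns single slices only, so the normal mixture formed by the whole sample needs no concentration inequality of its own. Since the errors are relative, no variance has to be bounded away from zero before its logarithm is taken. What remains is to verify the supposition, which takes one normal moment generating function and a union bound.

\subsection{Related work}

Yu, Dong and Zhu (2016) proved selection consistency for trace pursuit, a stepwise method based on traces of dimension reduction kernels. Li and Liu (2019) did so for SODA, which uses a quadratic logistic likelihood, assuming eigenvalue bounds and a bounded number of relevant predictors. These results concern other statistics, and we know of no second proof of the theorems of Jiang and Liu. Our comparisons are with their published article; we have not consulted its supplement. For estimation of the index space, Lin, Zhao and Liu (2018) showed that SIR is consistent, under mild conditions, exactly when $p/n\to0$.

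The tools we use are not new. The covering argument in Lemma~\ref{lemevent} is standard [Vershynin (2012); van de Geer (2014), Remark~4.1]. That preserving norms on a subspace preserves least squares minima is the principle of subspace embeddings in numerical linear algebra [Sarl\'os (2006), Woodruff (2014)]. In statistics the closest work is van de Geer (2014), Theorem~5.2, where uniform convergence of empirical norms and inner products controls fitted functions and residual variances over all subsets, for bounded regressors and at a rate involving the smallest eigenvalue; see also Kuchibhotla et al.\ (2018). The population calculation in Lemma~\ref{lempop} is due to Jiang and Liu (2014). Our contribution is to reduce both of their theorems to a single within-slice event, and to find the optimal dimension exponent in the main one. All the lemmas are proved here.

Section~\ref{secmodel} recalls the models and the statistics. Section~\ref{sectheory} states the theorems and shows that they contain the original ones, and Section~\ref{secconclusion} closes with some remarks. The proofs are in the Appendix, where Sections~\ref{applemmas} and~\ref{appmain} form the entire proof of the main result, Theorem~\ref{thmmain}.

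\section{Sliced inverse models and their test statistics}\label{secmodel}

Let $S_1,\ldots,S_H$ be fixed slices, and write $S(Y)=h$ when $Y\in S_h$. Slice $h$ contains $n_h=ns_h$ independent observations of $\bX$, with law $P_h$ and empirical distribution $\wh P_h$. Put
\[
P=\sum_{h=1}^H s_hP_h,\qquad \wh P=\sum_{h=1}^H s_h\wh P_h,\qquad s_*=\min_h s_h,
\]
and write $Qg=\int g\,dQ$. As in the proofs of Jiang and Liu (2014), the slice sizes are treated as fixed and population quantities use the weights $s_h$. Appendix~\ref{apprandom} covers random slice sizes. Our bounds hold for each $n$, and the distributions may change with $n$. In limit statements, $H$ is fixed and $s_*$ is bounded away from zero.

The set $\cA$ of relevant predictors enters through the \emph{augmented model}
\begin{equation}\label{model}
\begin{aligned}
\bX_\cA\mid Y\in S_h&\sim \operatorname{MVN}(\mu_h,\Sigma_h),\\
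\bX_{\cA^c}\mid \bX_\cA,\,Y\in S_h&\sim \operatorname{MVN}(\alpha+\beta^T\bX_\cA,\Sigma_0).
\end{aligned}
\end{equation}
In particular, each $P_h$ is normal. The \emph{homoscedastic model} is the special case in which $\Sigma_1=\cdots=\Sigma_H$ and the $\mu_h$ lie in an affine space of fixed dimension $q\ge1$.

\subsection{The statistic for mean effects}

Let $\Omega_\cC=\Cov_P(\bX_\cC)$ and $W_\cC=\sum_hs_h\Cov_{P_h}(\bX_\cC)$. Denote by $\lambda_k^\cC$ the $k$th largest eigenvalue of $\Omega_\cC^{-1}(\Omega_\cC-W_\cC)$, with $\lambda_k^\cC=0$ for $k>|\cC|$. Throughout, a hat means that each $P_h$ is replaced by $\wh P_h$. For $j\notin\cC$, the scaled log-likelihood ratio in the homoscedastic model is
\begin{equation}\label{D}
\wh D_{j|\cC}=\sum_{k=1}^q\Bigl\{\log\bigl(1-\wh\lambda_k^{\cC}\bigr)-\log\bigl(1-\wh\lambda_k^{\cC\cup\{j\}}\bigr)\Bigr\}.
\end{equation}

\subsection{The statistic for second-order effects}

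Let $\cF_{j|\cC}$ be the set of functions $x_j-a-b^T\bx_\cC$ with $a\in\mathbb R$ and $b\in\mathbb R^{|\cC|}$. The residual variance of the linear regression of $X_j$ on $\bX_\cC$ under a distribution $Q$ is
\begin{equation}\label{resid}
\sigma^2_{j|\cC}(Q)=\min_{f\in\cF_{j|\cC}}Qf^2 .
\end{equation}
In this notation, the scaled log-likelihood ratio in the augmented model is
\begin{equation}\label{Dstar}
\wh D^*_{j|\cC}=\log\sigma^2_{j|\cC}(\wh P)-\sum_{h=1}^Hs_h\log\sigma^2_{j|\cC}(\wh P_h).
\end{equation}
Removing the hats from \eqref{D} and \eqref{Dstar} defines $D_{j|\cC}$ and $D^*_{j|\cC}$.

\section{Theoretical results}\label{sectheory}

With $M_j=\E(X_j\mid\bX_\cC,S(Y))$ and $V_j=\Var(X_j\mid\bX_\cC,S(Y))$, the signals carried by the conditional mean and the conditional variance of $X_j$ are
\begin{align*}
R_{j|\cC}&=\frac{\Var(M_j)-\Cov(M_j,\bX_\cC)[\Cov(\bX_\cC)]^{-1}\Cov(M_j,\bX_\cC)^T}{\E V_j},\\
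J_{j|\cC}&=\log\E V_j-\E\log V_j .
\end{align*}
Fix $\kappa\ge0$ and $0<\xi\le1$. The two definitions below restate what we need from Definitions~1--3 of Jiang and Liu (2014), with $\xi$ the minimum of $1$ and their signal constants. As in their proofs, these constants do not depend on $n$, on $\cC$ or on the stage. We make only one regularity assumption.

\begin{condition}\label{cond}
The matrices $\Cov(\bX\mid Y\in S_h)$, $1\le h\le H$, are nonsingular.
\end{condition}

We say that finite scores $T_{j|\cC}$ \emph{separate at level} $\nu>0$ if
\begin{equation}\label{separate}
\min_{\cC:\,\cA\not\subseteq\cC}\ \max_{j\notin\cC}T_{j|\cC}>\nu
\qquad\text{and}\qquad
\max_{\cC:\,\cA\subseteq\cC}\ \max_{j\notin\cC}T_{j|\cC}<\frac{\nu}{2}.
\end{equation}
These are the two events in the theorems of Jiang and Liu, with the first inequality made strict.

\subsection{Consistency in the homoscedastic model}

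\begin{definition}[First-order detectable]
The set $\cA$ is first-order detectable if, whenever $\cA\not\subseteq\cC$, some $j\in\cA\setminus\cC$ has $R_{j|\cC}\ge\xi n^{-\kappa}$.
\end{definition}

\begin{theorem}\label{thmhomo}
Assume the homoscedastic model and Condition~\ref{cond}, and let $\cA$ be first-order detectable. Then the scores $\wh D_{j|\cC}$ separate at level $\xi n^{-\kappa}/6$ with probability at least
\[
1-2H\,9^{p+1}\exp\bigl(-c_1s_*n^{1-2\kappa}/q^2\bigr),
\]
where $c_1>0$ depends only on $\xi$.
\end{theorem}

\subsection{Consistency in the augmented model}

In the augmented model, a predictor may become visible only after others have been selected.

\begin{definition}[Stepwise detectable]
The set $\cA$ is stepwise detectable if it is covered by sets $\cT_0,\cT_1,\ldots$ with the following property. Whenever $\cC$ contains $\cT_i$ for all $i<m$ but does not contain $\cT_m$, some $j\in\cT_m\setminus\cC$ has $\max(R_{j|\cC},J_{j|\cC})\ge\xi n^{-\kappa}$.
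\end{definition}

A first-order detectable set is stepwise detectable, with $\cT_0=\cA$. In example \eqref{example}, the set $\cA=\{1\}$ is stepwise detectable with $\kappa=0$ and $\xi=\log(3/2)-\frac12\log2$, however small $\eta>0$ may be.

\begin{theorem}\label{thmmain}
Assume model \eqref{model} and Condition~\ref{cond}, and let $\cA$ be stepwise detectable. Then the scores $\wh D^*_{j|\cC}$ separate at level $\xi n^{-\kappa}/6$ with probability at least
\[
1-2H\,9^{p+1}\exp\bigl(-c_2s_*n^{1-2\kappa}\bigr),
\]
where $c_2>0$ depends only on $\xi$.
\end{theorem}

Theorems~\ref{thmhomo} and~\ref{thmmain} contain Theorems~1 and~2 of Jiang and Liu (2014), with their constants $c=c^*=\xi/6$. Their eigenvalue bounds imply Condition~\ref{cond}. They assume $p=O(n^\rho)$ with $2\rho+2\kappa<1$, whereas the probabilities above tend to one whenever $p=o(n^{1-2\kappa})$. Their error bounds follow too, because $\min(1,y)\le y^{1/(p+1)}$ gives
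\[
\min\bigl(1,\,2H\,9^{p+1}e^{-x}\bigr)\le18He^{-x/(p+1)}\le18He^{-x/(2p^2)},\qquad x\ge0 .
\]
The two failure probabilities are therefore
\[
O\Bigl(p(p+1)q\exp\Bigl(-N\frac{n^{1-2\kappa}}{p^2q^2}\Bigr)\Bigr)
\quad\text{and}\quad
O\Bigl(p(p+1)(H+1)\exp\Bigl(-M\frac{n^{1-2\kappa}}{p^2H^2}\Bigr)\Bigr),
\]
as they state, for any positive constants $N\le c_1s_*/2$ and $M\le c_2s_*H^2/2$. For slices of equal size, $M=c_2/2$ serves for every $H$.

Separation implies that the stepwise search, which adds a variable when its score exceeds $\nu$ and deletes one when its score is below $\nu/2$, ends at $\cA$. Indeed, both scores have the form $G(\cC\cup\{j\})-G(\cC)$; for \eqref{Dstar}, take $G(\cC)=\log\det\wh\Omega_\cC-\sum_hs_h\log\det\Cov_{\wh P_h}(\bX_\cC)$. Each move strictly increases $G(\cC)-3\nu|\cC|/4$, so the search stops. At that point the first inequality in \eqref{separate} forces $\cA\subseteq\cC$, and the second forces $\cC\setminus\cA=\varnothing$.

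\subsection{The optimal dimension exponent}

The results of this subsection are not needed for the preceding theorems. They come from the fact that, when $D^*_{j|\cC}=0$, a relative error $\delta$ in the mean squares produces a score of order at most $\delta^2$.

\begin{theorem}\label{thmsharp}
Under the assumptions of Theorem~\ref{thmmain}, its conclusion holds with probability at least
\[
1-2H\,9^{p+1}\exp\bigl(-c_3s_*n^{1-\kappa}\bigr),
\]
where $c_3>0$ depends only on $\xi$. This tends to one if $p=o(n^{1-\kappa})$.
\end{theorem}

\begin{proposition}\label{proplower}
Assume model \eqref{model} and Condition~\ref{cond}, with $H\ge2$, $\cA^c\ne\varnothing$ and $p<\min_hn_h$. As $p\to\infty$,
\[
\Pr\Bigl(\max_{\cC:\,\cA\subseteq\cC}\ \max_{j\notin\cC}\wh D^*_{j|\cC}\ge\frac{p}{8n}\Bigr)\to1 .
\]
\end{proposition}

In this setting, separation at a level proportional to $n^{-\kappa}$ fails with probability tending to one if $p/n^{1-\kappa}\to\infty$. The exponent $1-\kappa$ thus cannot be increased.

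\section{Concluding remarks}\label{secconclusion}

Both SIRI statistics are built from within-slice mean squares by averaging, minimizing, maximizing and forming ratios, followed by a logarithm. Relative errors pass through these operations with constants that do not depend on the distribution. This is why one event proves both consistency theorems and why the eigenvalue assumptions can be dropped.

Proposition~\ref{proplower} limits only statements that are uniform over all subsets. A search that visits only small subsets may succeed for much larger $p$. We have not treated the screening stage of SIRI, or slices and thresholds chosen from the data.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}

Throughout, $\gamma=\xi n^{-\kappa}/2\le1/2$, so that the level in all three theorems is $\gamma/3$.

\subsection{Two lemmas}\label{applemmas}

For $0<\delta\le1/2$, let $\cE_\delta$ be the event that
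\begin{equation}\label{event}
(1-\delta)P_hf^2\le\wh P_hf^2\le(1+\delta)P_hf^2
\quad\text{for every $h$ and every affine $f:\mathbb R^p\to\mathbb R$}.
\end{equation}
Averaging over $h$ shows that on $\cE_\delta$ the same inequalities hold for $P$ and $\wh P$. In this range of $\delta$, we have $\log\{(1+\delta)/(1-\delta)\}\le3\delta$.

\begin{lemma}\label{lemevent}
Under model \eqref{model} and Condition~\ref{cond}, $\Pr(\cE_\delta^c)\le2H\,9^{p+1}\exp(-ns_*\delta^2/32)$.
\end{lemma}

\begin{proof}
Fix $h$. With the norm $\|f\|^2=P_hf^2$, the affine functions form a Euclidean space of dimension $p+1$. The bilinear form $\Delta(f,g)=(\wh P_h-P_h)(fg)$ is symmetric, so its norm is $\omega=\max_{\|f\|=1}|\Delta(f,f)|$. We must bound $\Pr(\omega>\delta)$.

Take a maximal set $\mathcal N$ of unit vectors at mutual distances greater than $1/4$. The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^{p+1}$. If the unit vector $f$ attains $\omega$ and $g\in\mathcal N$ is within $1/4$ of $f$, then
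\[
|\Delta(g,g)|\ge\omega-|\Delta(f-g,f+g)|\ge\omega/2 .
\]

For a fixed unit vector $g$, we have $g(\bX)\sim N(a,v)$ under $P_h$, with $a^2+v=1$. For $|t|\le1/4$,
\[
\log P_he^{t(g^2-1)}=-\frac12\log(1-2tv)-tv+\frac{2t^2a^2v}{1-2tv}\le2t^2(v^2+2a^2v)\le2t^2,
\]
since $-\log(1-z)-z\le z^2$ for $|z|\le1/2$. Markov's inequality with $t=\pm\delta/8$ gives $\Pr(|\Delta(g,g)|>\delta/2)\le2\exp(-n_h\delta^2/32)$. Now sum over $g\in\mathcal N$ and over $h$.
\end{proof}

\begin{lemma}\label{lempop}
Assume model \eqref{model} and Condition~\ref{cond}. If $\cA\subseteq\cC$, then $D^*_{j|\cC}=0$ for all $j\notin\cC$. If $\cA\not\subseteq\cC$ and $\cA$ is stepwise detectable, then $D^*_{j|\cC}\ge\gamma$ for some $j\notin\cC$.
\end{lemma}

\begin{proof}
By normality, $V_j=\sigma^2_{j|\cC}(P_h)$ on slice $h$. Minimizing the identity
\[
\E(X_j-a-b^T\bX_\cC)^2=\E V_j+\E(M_j-a-b^T\bX_\cC)^2
\]
over $a$ and $b$ gives $\sigma^2_{j|\cC}(P)=(1+R_{j|\cC})\E V_j$, with $R_{j|\cC}\ge0$. Hence
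\[
D^*_{j|\cC}=\log(1+R_{j|\cC})+J_{j|\cC},
\]
where $J_{j|\cC}\ge0$ by Jensen's inequality.

If $\cA\subseteq\cC$, the second line of \eqref{model} makes $M_j$ an affine function of $\bX_\cC$ alone and $V_j$ a constant, so both terms vanish. Otherwise, take the least $m$ with $\cT_m\not\subseteq\cC$. Detectability provides $j\in\cT_m\setminus\cC$ for which one of the terms is at least $\log(1+2\gamma)\ge\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmhomo}}

Work on $\cE_\delta$ with $\delta=\gamma/(40q)$. Since $\Var_Q(b^T\bX_\cC)=\min_aQ(b^T\bx_\cC-a)^2$, both $b^T\wh W_\cC b$ and $b^T\wh\Omega_\cC b$ are within a factor $1\pm\delta$ of their population values. For $k\le|\cC|$, the Courant--Fischer formula
\[
1-\lambda_k^\cC=\min_{\dim L=k}\ \max_{0\ne b\in L}\frac{b^TW_\cC b}{b^T\Omega_\cC b}
\]
and its sample version then give $|\log(1-\wh\lambda_k^\cC)-\log(1-\lambda_k^\cC)|\le3\delta$. For $k>|\cC|$ both logarithms are zero. Thus $|\wh D_{j|\cC}-D_{j|\cC}|\le6q\delta<\gamma/6$ for all $\cC$ and $j\notin\cC$.

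The slice means of $\bX$ are an affine image of the $\mu_h$, so $\Omega_\cC-W_\cC$ has rank at most $q$, and $\prod_{k\le q}(1-\lambda_k^\cC)=\det W_\cC/\det\Omega_\cC$. (An empty determinant is $1$.) It follows that
\[
D_{j|\cC}=\log\frac{\det\Omega_{\cC\cup\{j\}}}{\det\Omega_\cC}-\log\frac{\det W_{\cC\cup\{j\}}}{\det W_\cC}=D^*_{j|\cC},
\]
because each ratio of determinants is a residual variance and all slices have the same covariance matrix. Lemma~\ref{lempop} now gives separation at level $\gamma/3$, and Lemma~\ref{lemevent} gives the probability bound. \qed

\subsection{Proof of Theorem~\ref{thmmain}}\label{appmain}

Work on $\cE_\delta$ with $\delta=\gamma/20$. Minimizing \eqref{event}, and its average over $h$, over $f\in\cF_{j|\cC}$ shows that all the ratios
\[
\frac{\sigma^2_{j|\cC}(\wh P_h)}{\sigma^2_{j|\cC}(P_h)}
\qquad\text{and}\qquad
\frac{\sigma^2_{j|\cC}(\wh P)}{\sigma^2_{j|\cC}(P)}
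\]
lie in $[1-\delta,1+\delta]$. Since $\sum_hs_h=1$, for all $\cC$ and $j\notin\cC$,
\[
\bigl|\wh D^*_{j|\cC}-D^*_{j|\cC}\bigr|\le\log\frac{1+\delta}{1-\delta}\le3\delta<\frac{\gamma}{6}.
\]
By Lemma~\ref{lempop}, every score is below $\gamma/6$ when $\cA\subseteq\cC$, and some score exceeds $5\gamma/6$ when $\cA\not\subseteq\cC$. This implies separation at level $\gamma/3$. Lemma~\ref{lemevent} gives the probability bound, with $c_2=\xi^2/(32\cdot40^2)$. \qed

\subsection{Proofs of Theorem~\ref{thmsharp} and Proposition~\ref{proplower}}

We divide each residual by a free scale parameter, a familiar way of making the normal negative log-likelihood convex [see St\"adler, B\"uhlmann and van de Geer (2010)]. A gain from $\delta$ to $\delta^2$ also occurs in the analysis of sketched least squares by Sarl\'os (2006).

\begin{lemma}\label{lemsharp}
Under Condition~\ref{cond}, on $\cE_\delta$ with $\delta\le1/4$, for all $\cC$ and $j\notin\cC$,
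\[
\tfrac12D^*_{j|\cC}-4\delta^2\le\wh D^*_{j|\cC}\le\tfrac32D^*_{j|\cC}+8\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $u$ range over the functions $tf$ with $t>0$ and $f\in\cF_{j|\cC}$, so that $t$ is the coefficient of $x_j$ in $u$. Put $\phi_h(u)=P_hu^2-2\log t$ and $K_h=\phi_h-\min\phi_h$. Since $\min_{t>0}(t^2v-2\log t)=1+\log v$ for $v>0$,
\begin{equation}\label{variational}
D^*_{j|\cC}=\min_u\sum_hs_hK_h(u),\qquad \wh D^*_{j|\cC}=\min_u\sum_hs_h\wh K_h(u).
\end{equation}

Fix $h$, and use the norm and the form $\Delta$ from the proof of Lemma~\ref{lemevent}. Let $f_h$ have the smallest norm in $\cF_{j|\cC}$. Then $r=f_h/\|f_h\|$ minimizes $\phi_h$. As $f-f_h$ is orthogonal to $f_h$, the inner product of $u$ and $r$ is $z=t\|f_h\|$, and
\[
K_h(u)=\|u\|^2-1-2\log z=\|u-r\|^2+2(z-1-\log z)\ge\|u-r\|^2 .
\]
Writing $K=K_h(u)$ and using $\|u+r\|\le\|u-r\|+2$, we obtain
\[
\bigl|\wh\phi_h(u)-\wh\phi_h(r)-K\bigr|=|\Delta(u-r,u+r)|\le\delta K+2\delta\sqrt K\le K/2+4\delta^2 .
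\]
This holds for all $u$, so $0\le\wh\phi_h(r)-\min\wh\phi_h\le4\delta^2$. Adding the two estimates gives
\[
\tfrac12K_h(u)-4\delta^2\le\wh K_h(u)\le\tfrac32K_h(u)+8\delta^2 ,
\]
and the lemma follows from \eqref{variational}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmsharp}]
Take $\delta^2=\gamma/64$. On $\cE_\delta$, Lemmas~\ref{lempop} and~\ref{lemsharp} show that every score is at most $\gamma/8<\gamma/6$ when $\cA\subseteq\cC$, and that some score is at least $7\gamma/16>\gamma/3$ otherwise. Apply Lemma~\ref{lemevent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proplower}]
Choose $j\notin\cA$ and let $\cC$ consist of all the other indices. Given the observations of $\bX_\cC$, those of $X_j$ follow a single normal linear model. The pooled and the slice-wise regressions project onto nested spaces that contain its mean vector and almost surely have dimensions $p$ and $Hp$. By Jensen's inequality and the usual decomposition of the residual sum of squares [compare Jiang and Liu (2014), Section~2.2],
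\[
\wh D^*_{j|\cC}\ge\log\frac{\sigma^2_{j|\cC}(\wh P)}{\sum_hs_h\sigma^2_{j|\cC}(\wh P_h)}=\log\Bigl(1+\frac{U_0}{U_1}\Bigr),
\]
where $U_0\sim\chi^2((H-1)p)$ and $U_1\sim\chi^2(n-Hp)$. By Chebyshev's inequality, $U_0\ge p/2$ and $U_1\le2n$ with probability tending to one. The score is then at least $\log\{1+p/(4n)\}\ge p/(8n)$.
\end{proof}

\subsection{Random slice sizes}\label{apprandom}

Suppose that the pairs $(\bx_i,y_i)$ are independent and identically distributed, and that detectability is assumed for the weights $\pi_h=\Pr(Y\in S_h)$ in place of $s_h=n_h/n$. Let $\pi_*=\min_h\pi_h$. By Chernoff's binomial bound, $s_h\ge\pi_h/2$ for all $h$, except with probability at most $H\exp(-n\pi_*/8)$.

As a function of a probability vector $w$, the population score
\[
D^*_{j|\cC}(w)=\log\min_{f\in\cF_{j|\cC}}\sum_hw_hP_hf^2-\sum_hw_h\log\sigma^2_{j|\cC}(P_h)
\]
is concave, and it is nonnegative by Jensen's inequality. When $s_h\ge\pi_h/2$ for all $h$, the vector $s=(s_h)$ is the midpoint of the probability vectors $\pi$ and $2s-\pi$, so $D^*_{j|\cC}(s)\ge D^*_{j|\cC}(\pi)/2$. The conclusions of Lemma~\ref{lempop} therefore hold for the weights $s$, with $\gamma/2$ in place of $\gamma$. Detectability was used only through that lemma. Conditioning on the slice labels thus proves all three theorems with $\xi/2$ in place of $\xi$, with $\pi_*/2$ in place of $s_*$, and with $H\exp(-n\pi_*/8)$ added to the failure probability. This extra term is smaller than the one already present.

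\begin{thebibliography}{99}

\bibitem{FL} Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. Ser. B} \textbf{70} 849--911.

\bibitem{JL} Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. \emph{Ann. Statist.} \textbf{42} 1751--1786. arXiv:1304.4056.

\bibitem{K} Kuchibhotla, A. K., Brown, L. D., Buja, A., George, E. I. and Zhao, L. (2018). Uniform-in-submodel bounds for linear regression in a model free framework. arXiv:1802.05801.

\bibitem{Li} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} \textbf{86} 316--342.

\bibitem{LL} Li, Y. and Liu, J. S. (2019). Robust variable and interaction selection for logistic regression and general index models. \emph{J. Amer. Statist. Assoc.} \textbf{114} 271--286. arXiv:1611.08649.

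\bibitem{LZL} Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. \emph{Ann. Statist.} \textbf{46} 580--610.

\bibitem{S} Sarl\'os, T. (2006). Improved approximation algorithms for large matrices via random projections. In \emph{Proc. 47th IEEE Symposium on Foundations of Computer Science} 143--152.

\bibitem{SBG} St\"adler, N., B\"uhlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. \emph{TEST} \textbf{19} 209--256.

\bibitem{T} Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. Ser. B} \textbf{58} 267--288.

\bibitem{G} van de Geer, S. (2014). On the uniform convergence of empirical norms and inner products, with application to causal inference. \emph{Electron. J. Stat.} \textbf{8} 543--574. arXiv:1310.5523.

\bibitem{V} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications} 210--268. Cambridge Univ. Press.

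\bibitem{W} Woodruff, D. P. (2014). Sketching as a tool for numerical linear algebra. \emph{Found. Trends Theor. Comput. Sci.} \textbf{10} 1--157. arXiv:1411.4357.

\bibitem{YDZ} Yu, Z., Dong, Y. and Zhu, L.-X. (2016). Trace pursuit: A general framework for model-free variable selection. \emph{J. Amer. Statist. Assoc.} \textbf{111} 813--821. arXiv:1402.5190.

\bibitem{Z} Zhong, W., Zhang, T., Zhu, Y. and Liu, J. S. (2012). Correlation pursuit: Forward stepwise variable selection for index models. \emph{J. R. Stat. Soc. Ser. B} \textbf{74} 849--870.

\end{thebibliography}
\end{document}
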